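\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}

\title{On the Generic Failure of Doubly Robust Inference by Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several methods aim to keep double machine learning valid when one nuisance model is wrong, by adding a low-dimensional regression on the fitted values. Their guarantees are pointwise and allow arbitrary learners, but rest on a condition that relates each fit to its limit. Working in the partially linear model, we show that no learner meets this condition at typical laws of a nonparametric model, unless the added regression makes the wrong model right. We then determine when the test statistic can at least remain bounded in probability. For a broad family of classes, including Besov and weighted $\ell_q$ bodies, some separately trained learner with rate $n^{-\rho}$ achieves this if and only if a fixed linear sieve of dimension $O(n^{1-2\rho})$ approximates the class to order $n^{-1/2}$. In that case series regression achieves it without calibration. Finally, we prove a sharp trade-off between prediction error and bias that holds for every such learner. On every bounded convex class of polynomial entropy, a rate-optimal learner leaves a bias with the same exponent as its prediction error. At generic laws the test then rejects a true hypothesis with probability tending to one along a subsequence.
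\end{abstract}

\section{Introduction}

Doubly robust estimators of an exposure effect combine a regression for the exposure with a regression for the outcome, and remain consistent when one of the two is wrong. When the regressions are fitted by machine learning, the usual tests and intervals need more: the product of the two errors should be $o_P(n^{-1/2})$ (Chernozhukov et al., 2018). If one fit converges to the wrong limit, the bias of the other enters at first order.

A line of work that began with van der Laan (2014) aims to remove this bias through a low-dimensional regression on the fitted values. We call this step \emph{calibration}. It was developed by Benkeser et al.\ (2017) for counterfactual means and by Dukes, Vansteelandt and Whitney (2024) for semiparametric regression. Bonvini et al.\ (2024) and van der Laan, Luedtke and Carone (2024) give further versions. The typical conclusion is asymptotic linearity at a fixed law, for arbitrary learners, when the consistent learner converges faster than $n^{-1/4}$. The proofs also need a condition on regressions given both a fit and its limit. Dukes et al.\ (2024) showed that their estimator is non-regular, and conjectured that its pointwise guarantee cannot be made uniform.

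This leaves the pointwise guarantee itself in question. Is there any learner for which the extra condition holds at a typical law? Gu et al.\ (2026) note that this is unclear for generic learners. If the condition fails, can the statistic still be bounded in probability, so that the problem lies only in the variance? And if it cannot, how much of the first-order bias does calibration remove?

We answer these questions for all learners at once. Theorem~\ref{t:if} shows that, in a rich model, no statistic has the advertised influence function outside a negligible set of laws, except where calibration repairs the wrong model completely. Our main results concern learners that are trained without the other response, as is standard. Theorem~\ref{t:sieve} characterises, within a broad family, the classes on which some learner keeps the statistic bounded. They are exactly those on which a fixed series regression does so without calibration. Theorem~\ref{t:rate} assumes no class. It shows that the functions at which a learner has error $n^{-\rho}$ and bias $n^{-\kappa}$ form a countable union of sets with entropy $O(\epsilon^{-(1-2\rho)/\kappa})$, and this exponent is sharp. For H\"older smoothness $s$ in dimension $d$, it follows that every rate-optimal learner fails, and that for $s<d$ every learner meeting the $n^{-1/4}$ condition fails. Theorem~\ref{t:smooth} gives an explicit random law, with both nuisances smooth, under which the failure occurs along the whole sequence of sample sizes.

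The structure-agnostic lower bounds of Balakrishnan et al.\ (2023), Jin and Syrgkanis (2024) and Bonvini et al.\ (2024) choose a different law for each $n$, in a ball around a given fit. They therefore do not address pointwise claims. The closest precedent for Theorems~\ref{t:sieve}--\ref{t:smooth} is Bickel and Ritov (2003), who showed that a rate-optimal estimator on a smoothness class cannot be plugged efficiently into all expectations of bounded functions. Derumigny and Schmidt-Hieber (2023) prove worst-case bias--variance inequalities for specific classes. Newey and Robins (2018) and McGrath and Mukherjee (2022) study undersmoothing for specific linear learners. Our bounds cover arbitrary learners, hold at fixed laws, and survive calibration. Theorem~\ref{t:if} adapts the classical argument that superefficiency is rare (Le Cam, 1953; van der Vaart, 1997; Vovk, 2009).

\section{Review of calibrated doubly robust statistics}\label{s:review}

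We use the Gaussian model in which Dukes et al.\ (2024, Section 4.2) study regularity. We observe $n$ independent copies of $(Y,A,L)$, where $L$ has law $Q$ on a Euclidean space and
\begin{equation}\label{model}
A=g_0(L)+\xi,\qquad Y=\theta_0A+m_0(L)+\zeta .
\end{equation}
The errors $\xi$ and $\zeta$ are standard normal and independent of each other and of $L$. We test the true hypothesis $\theta=\theta_0$, so that $Z=Y-\theta_0A$ is observed. A rejection means that the interval obtained by inverting the test misses $\theta_0$.

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L_2(Q)$, and $N(\epsilon,\F)$ for covering numbers in this norm. A property is \emph{generic} in a complete metric space if it holds outside a meagre set, that is, outside a countable union of nowhere dense sets.

Throughout, the exposure regression is estimated consistently, whereas the outcome fit converges to some $m^*$. The opposite case follows by exchanging $A$ and $Z$. Define
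\[
\Delta=m_0-m^*,\qquad G^*=\E\{\Delta(L)\mid g_0(L)\},\qquad r=\Delta-G^* .
\]
Thus $r$ is the part of the misspecification that a regression on $g_0$ cannot capture.

Split the sample into a fixed number $K$ of equal folds, with empirical measures $\mathbb P_{n,k}$, discarding at most $K-1$ observations. Let $\hat g_k$ and $\hat m_k$ be fitted outside fold $k$. Dukes et al.\ (2024) estimate $G^*$ by a kernel regression $\hat G_k$ of $Z-\hat m_k$ on $\hat g_k$. They set $\tilde g_k=\hat g_k+\hat\alpha_k\hat G_k$, where $\hat\alpha_k$ solves $\mathbb P_{n,k}\{\hat G_k(A-\tilde g_k)\}=0$, and update $\hat m_k$ to $\tilde m_k$ in the same way. Their test compares $U_n/\hat\sigma$ with a normal quantile, where $\hat\sigma$ is the sample standard deviation of the scores and
\begin{equation}\label{stat}
U_n=\frac{\sqrt n}{K}\sum_{k=1}^K\mathbb P_{n,k}\{(A-\tilde g_k)(Z-\tilde m_k)\}.
\end{equation}
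Under their Assumptions 1--4, their main theorem gives
\begin{equation}\label{adv}
U_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\{\zeta_i+r(L_i)\}+o_P(1).
\end{equation}
We call \eqref{adv} the \emph{advertised expansion}.

A second approach recalibrates each fit against its own response only, for instance by isotonic regression of $A$ on $\hat g_k$ (van der Laan et al., 2024). The recalibrated fits are then inserted in \eqref{stat}. This is ordinary double machine learning with a different learner, and it aims at the same expansion.

\section{The drift term after calibration}

\subsection{Expansion of the statistic}

We first separate the routine conditions behind \eqref{adv} from the one that we examine.

\begin{ass}[Second-order and empirical process terms]\label{a:routine}
We have $\hat\sigma=O_P(1)$, and for each $k$ both of the following are $o_P(n^{-1/2})$:
\begin{gather*}
\norm{\tilde g_k-g_0}\bigl(\norm{\tilde m_k-m^*}+\norm{\hat G_k-G^*}\bigr)+|\hat\alpha_k|\,\norm{\hat G_k-G^*},\\
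(\mathbb P_{n,k}-P)\{(A-\tilde g_k)(Z-\tilde m_k-\hat G_k)-\xi(\zeta+r)\}.
\end{gather*}
\end{ass}

\begin{proposition}\label{p:drift}
Let $\hat g=K^{-1}\sum_k\hat g_k$. Under Assumption~\ref{a:routine},
\[
U_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\{\zeta_i+r(L_i)\}+\sqrt n\,\ip{r}{g_0-\hat g}+o_P(1).
\]
\end{proposition}

We call $\ip{r}{g_0-\hat g}$ the \emph{residual drift}. It is present even when $G^*$ and $m^*$ are known. Assumption 3 of Dukes et al.\ (2024) removes it by requiring that the regression of $\Delta$ on $g_0$ and the fits together be sufficiently close to $G^*$.

For the second approach, let $\hat g_k$ denote the recalibrated fit, and read Assumption~\ref{a:routine} with $\hat\alpha_k$, $\hat G_k$ and $G^*$ replaced by zero and $r$ by $\Delta$. Proposition~\ref{p:drift} then holds with the \emph{ordinary drift} $\ip{\Delta}{g_0-\hat g}$.

\subsection{When the residual drift vanishes}

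\begin{example}[Calibration repairs the wrong model]\label{e:repair}
If $\Delta$ is a function of $g_0$, then $r=0$ and $m^*+G^*=m_0$. Both nuisances are in effect estimated consistently.
\end{example}

\begin{example}[A known index]
If $g_0$ is known up to a strictly increasing link and only the link is estimated, then $\hat g$ is a function of $g_0$. The residual drift is exactly zero.
\end{example}

\begin{example}[An estimated index]\label{e:ols}
Let $g_0$ lie in a finite-dimensional space of bounded functions and be fitted by least squares. If $\bar r$ is the projection of $r$ on that space, then
\[
\sqrt n\,\ip{r}{g_0-\hat g}=-\frac1{\sqrt n}\sum_{i=1}^n\xi_i\bar r(L_i)+o_P(1).
\]
So \eqref{adv} fails when $\bar r\ne0$, although the learner has the parametric rate.
\end{example}

\section{Theoretical results}

\subsection{The advertised influence function}

A learner that always returns the same function is exact at one $g_0$, so no result about all learners can hold at every law. The next theorem shows that Example~\ref{e:ols} is nevertheless the rule. It allows the statistic to use the data in any way, and $r$ to depend on the law in any way.

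\begin{theorem}\label{t:if}
Fix $m_0$, and let $U_n$ be any sequence of statistics in model \eqref{model}.
\begin{enumerate}
\item[(i)] Let $\mathcal G\subset L_2(Q)$ be closed and convex. At generic $g_0\in\mathcal G$, expansion \eqref{adv} can hold with $r\in L_2(Q)$ only if $r$ is orthogonal to $\mathcal G-\mathcal G$.
\item[(ii)] Let $g_0=\sum_jT_jh_j$ be a random series that converges almost surely in $L_2(Q)$, with fixed $h_j$ and independent atomless coefficients $T_j$. Almost surely, \eqref{adv} can hold with $r\in L_2(Q)$ only if $r$ is orthogonal to every $h_j$.
\end{enumerate}
\end{theorem}

For a H\"older ball, or a Gaussian process with full support, the conclusion is $r=0$. Outside Example~\ref{e:repair}, any set of conditions that implies \eqref{adv} is therefore false at generic and at almost every $g_0$, whatever learners are used. In particular, \eqref{adv} does not hold uniformly, which agrees with the conjecture of Dukes et al.\ (2024).

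Theorem~\ref{t:if} does not by itself imply that the test rejects too often. In Example~\ref{e:ols} the test is conservative. We next ask when the drift can be kept of order $n^{-1/2}$.

\subsection{A characterisation of root-$n$ drift}\label{s:sieve}

From now on, a \emph{learner} is any sequence of possibly randomised measurable maps from $(A_i,L_i)_{i\le n}$ to $\hat g\in L_2(Q)$. It may use $Q$ and any knowledge of the class containing $g_0$. The definition includes averaging over folds, stacking, undersmoothing, and any recalibration against $A$.

\begin{ass}[Design and working model]\label{a:design}
We have $L=(L_0,X)$, where $X$ has an arbitrary law $Q_X$ and $L_0\sim N(0,\nu^2)$ is independent of $X$. With $\HH=L_2(Q_X)$ and $\BB=\{f\in\HH:|f|\le1\}$,
\[
g_0(L)=L_0+f(X),\qquad f\in\BB,\qquad m_0\in\HH .
\]
The limit $m^*$ is the projection of $m_0$ on a fixed finite-dimensional space $\VV\subset\HH$. The symbol $D_n$ denotes either the ordinary drift, with any $\nu\ge0$, or the residual drift, with any $\nu>0$.
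\end{ass}

This assumption is in force for the rest of Section 4, and the theorems hold for both choices of $D_n$. For the ordinary drift we may take $\nu=0$, so the design is unrestricted. For the residual drift, the covariate $L_0$ makes $G^*$ a smooth function of $g_0$ for every $m_0$, which is the case that calibration is designed for. Some such restriction is needed. If $g_0$ were one-to-one, then $G^*=\Delta$ and calibration would be the full outcome regression.

\begin{definition}\label{d:adequate}
Let $0<\rho<1/2$ and $\rho\le\kappa\le1/2$. A learner is \emph{$(\rho,\kappa)$-adequate at $f$} if, for every $m_0$ in some non-meagre subset of $\HH$, there is an $M<\infty$ such that
\[
\liminf_{n\to\infty}P_f\bigl(\norm{\hat g-g_0}\le Mn^{-\rho},\ |D_n|\le Mn^{-\kappa}\bigr)>0 .
\]
\end{definition}

This requirement is weak. It involves no uniformity, and it asks only for a probability that stays away from zero. Its failure is correspondingly severe.

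\begin{proposition}\label{p:size}
Suppose that $\norm{\hat g-g_0}=O_P(n^{-\rho})$ at $f$, but the learner is not $(\rho,\kappa)$-adequate at $f$. For generic $m_0\in\HH$, there is a subsequence along which $n^\kappa|D_n|\to\infty$ in probability. If Assumption~\ref{a:routine} holds at such a law, the test rejects the true hypothesis with probability tending to one along this subsequence.
\end{proposition}

Appendix A.1 verifies Assumption~\ref{a:routine} when $G^*$ and $m^*$ are supplied by an oracle. The failure thus does not come from estimating these functions.

\begin{ass}[Function class]\label{a:class}
The class $\F\subset\BB$ is non-empty and compact. Each non-empty relatively open subset of $\F$ contains $f_0+t\F$ for some $f_0\in\HH$ and $t>0$.
\end{ass}

The second condition holds for every compact convex class: near $f_1\in\F$, take $f_0=(1-t)f_1$. It also holds for compact weighted $\ell_q$ balls with $q<1$, on taking $f_0=(1-t^q)^{1/q}f_1$.

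Fix an orthonormal basis $(b_j)$ of $\HH$, and let $\Pi_J$ be the projection on the coordinates in $J$. We call $\F$ \emph{solid} if it is closed under changing the signs of the coefficients and reducing their absolute values. Ellipsoids, Besov bodies and weighted $\ell_q$ balls are solid.

\begin{theorem}\label{t:sieve}
Let $\F$ be solid and satisfy Assumption~\ref{a:class}, and let $0<\rho<1/2$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some learner has $\norm{\hat g-g_0}=O_P(n^{-\rho})$ and $D_n=O_P(n^{-1/2})$ at every $f\in\F$ and $m_0\in\HH$.
\item[(ii)] Some learner is $(\rho,1/2)$-adequate on a non-meagre subset of $\F$.
\item[(iii)] There are non-random sets $J_n$ with
\[
|J_n|=O(n^{1-2\rho}),\qquad \sup_{f\in\F}\norm{f-\Pi_{J_n}f}=O(n^{-1/2}).
\]
\end{enumerate}
Under (iii), the orthogonal series estimator on $J_n$ satisfies (i) for both drifts.
\end{theorem}

Condition (iii) is the same for the two drifts, and it involves no data-dependent choice. On these classes, neither calibration nor adaptivity enlarges the range in which the statistic can be bounded in probability.

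\begin{example}[Smoothness]
For a H\"older body of order $s$ on $[0,1]^d$, the best $k$ coordinates give an error of order $k^{-s/d}$. Condition (iii) becomes $\rho\le1/2-d/(4s)$. This always excludes the optimal exponent $s/(2s+d)$. When $s<d$ it excludes every $\rho\ge1/4$, although such rates are available for all $s\geq d/2$.
\end{example}

\begin{example}[Approximate sparsity]
Take a uniformly bounded basis and $\F=\{f:\sum_jj^a|\ip{f}{b_j}|\le c\}$. Nonlinear learners beat the rate $n^{-1/4}$ for every $a>0$. The best $k$ coordinates give an error of order $k^{-a}$, so (iii) holds for some $\rho>1/4$ only if $a>1$.
\end{example}

\subsection{The trade-off between prediction error and drift}

We now quantify the drift without assuming a class. As in the maxiset approach (Kerkyacharian and Picard, 2002), we bound the size of the set on which a given learner performs well.

\begin{theorem}\label{t:rate}
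For every learner, the set of $f\in\BB$ at which it is $(\rho,\kappa)$-adequate is a countable union of sets $S$, each satisfying
\[
\log N(\epsilon,S)=O\bigl(\epsilon^{-(1-2\rho)/\kappa}\bigr)\qquad\text{as }\epsilon\to0 .
\]
\end{theorem}

\begin{corollary}\label{c:rate}
Let $\F$ satisfy Assumption~\ref{a:class}, with $\log N(\epsilon,\F)\ge c\epsilon^{-p}$ for some $c,p>0$ and all small $\epsilon$. If $\kappa\in[\rho,1/2]$ and $\kappa>(1-2\rho)/p$, then every learner fails to be $(\rho,\kappa)$-adequate at generic $f\in\F$.
\end{corollary}

The exponent cannot be improved. On a H\"older body, $p=d/s$. For $\rho\le1/(2+p)$, the series estimator with $\lceil n^{1-2\rho}\rceil$ terms has error $O_P(n^{-\rho})$ and
\[
D_n=O_P\bigl(n^{-1/2}+n^{-(1-2\rho)/p}\bigr)
\]
at every law; see \eqref{series} below.

Two consequences follow. First, when the entropy is of order $\epsilon^{-p}$, the minimax exponent is $\rho=1/(2+p)$ (Yang and Barron, 1999), and then $(1-2\rho)/p=\rho$. For every rate-optimal learner, the drift at generic laws thus has the same exponent as the prediction error. Calibration gains no power of $n$ over the Cauchy--Schwarz bound.

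Second, if $p\ge1$, every learner with $\rho>1/4$ fails to give a root-$n$ drift. This covers monotone functions and functions of bounded variation under a uniform design. On these classes, the fast prediction rate that is meant to justify the test prevents it from being valid.

\subsection{Smooth misspecification}

A generic element of $\HH$ is rough, and Proposition~\ref{p:size} concerns a subsequence. Neither feature is essential. Let $X$ be uniform on $[0,1]^d$, and let $(b_j)$ be a sufficiently regular, compactly supported wavelet basis, ordered by resolution. Take independent random signs $\sigma_j$ and, independently, variables $\tau_\ell$ that are independent and uniform on $[0,1]$. For $s,s'>0$, define
\begin{equation}\label{prior}
u_\ell=2^{-\ell/2}\sum_{2^\ell\le j<2^{\ell+1}}\sigma_jb_j,\qquad
f=c\sum_{\ell\ge0}2^{-\ell s/d}u_\ell,\qquad
m_0=\sum_{\ell\ge0}\tau_\ell2^{-\ell s'/d}u_\ell .
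\end{equation}
The $u_\ell$ are bounded uniformly in $\ell$ and the signs. We choose $0<c\le1$ so that $c\sum_\ell2^{-\ell s/d}\norm{u_\ell}_\infty\le1$ always. The functions $f$ and $m_0$ lie in H\"older bodies of orders $s$ and $s'$, and there is confounding of random strength at every resolution.

\begin{theorem}\label{t:smooth}
Let $0<\rho\le s/(2s+d)$, and suppose that $\gamma=(1-2\rho)(s+s')/d<1/2$. Every learner with $\norm{\hat g-g_0}=O_P(n^{-\rho})$ at almost every $f$ in \eqref{prior} satisfies
\[
\lim_{x\downarrow0}\ \limsup_{n\to\infty}\ \Pr\bigl(|D_n|\le xn^{-\gamma}\bigr)=0,
\]
where the probability is over \eqref{prior} and the data. If Assumption~\ref{a:routine} holds at almost every law drawn from \eqref{prior}, the average probability of rejecting the true hypothesis tends to one.
\end{theorem}

For the ordinary drift with $\VV=\{0\}$, the series estimator attains the order $n^{-\gamma}$. For a rate-optimal learner, $\gamma=(s+s')/(2s+d)$, which is below $1/2$ exactly when $s'<d/2$, however large $s$ is. Such a learner therefore protects against a wrong outcome model only if the outcome regression could itself have been learned at the rate $n^{-1/4}$.

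\section{Published simulation studies}

Our results are compatible with the good performance seen in simulations. Consider the first experiment of Dukes et al.\ (2024), which follows a design of Benkeser et al.\ (2017) and has a binary exposure. Take the covariates $L_1\sim U(-2,2)$ and $L_2\sim\mathrm{Bernoulli}(1/2)$ to be independent. The nuisances are $m_0=L_1(2L_2-1)$ and $g_0=\mathrm{expit}(m_0)$, and the wrong models contain main effects only.

By symmetry, both $m_0$ and $g_0-1/2$ are orthogonal to $1$, $L_1$ and $L_2$. The wrong fits thus have limits $m^*=0$ and $g^*=1/2$. Each misspecification error is then a function of the other nuisance, and $r=0$ in both directions. This experiment is an instance of Example~\ref{e:repair}. In their other two experiments, too, each nuisance is a monotone function of the other. Designs with different indices for the exposure and the outcome would provide a more demanding check.

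\section{Discussion}

The published theorems on calibration are conditional statements, and we do not dispute their derivations. We have shown that their hypotheses fail at typical laws for every learner, unless calibration makes both models correct. Where a small linear sieve exists, suitable learners can keep the statistic bounded, although it lacks the advertised influence function. On the remaining solid classes, no separately trained learner with the required rate can do so.

These are limits of a method, and root-$n$ inference may still be possible by other means. Higher-order influence functions (Robins et al., 2008) and weights that balance a whole function class (Gu et al., 2026; Gu, 2026) use the covariates beyond the two fitted values. Theorems~\ref{t:sieve}--\ref{t:smooth} do not apply to them. Theorem~\ref{t:if} does, and it shows that any such statistic of the form \eqref{adv} must have $r=0$ at typical laws of a rich model.

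Two restrictions remain. Our bounds on the residual drift use the continuous covariate in Assumption~\ref{a:design}, and we have not identified the weakest condition that could replace it. In addition, for classes that are not solid, Theorem~\ref{t:rate} gives a necessary condition for a root-$n$ drift but not a characterisation.

\appendix

\section{Miscellaneous results}

Below, $P_f$ and $\E_f$ refer to $(A_i,L_i)_{i\le n}$ and the learner's randomisation. Their law does not depend on $m_0$, and $\mathrm{KL}(P_f,P_{f_0})=n\norm{f-f_0}^2/2$. For any laws $P,P'$ and any event $E$, the data processing inequality gives
\begin{equation}\label{kl}
P(E)\log\{1/P'(E)\}\le\mathrm{KL}(P,P')+\log2 .
\end{equation}
Constants $C$ may depend on $\nu$, $\dim\VV$, $\rho$, $\kappa$ and the integer $M$ introduced below, but not on $n$ or $f_0$.

\subsection{Proof of Propositions~\ref{p:drift} and \ref{p:size}}

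\begin{proof}[Proof of Proposition~\ref{p:drift}]
The equation for $\hat\alpha_k$ allows us to replace $Z-\tilde m_k$ by $Z-\tilde m_k-\hat G_k$ in \eqref{stat}. The expectation of the resulting product under $P$ is
\[
\ip{g_0-\hat g_k}{r}-\hat\alpha_k\ip{\hat G_k-G^*}{r}+\ip{g_0-\tilde g_k}{m^*-\tilde m_k+G^*-\hat G_k},
\]
where we used $\ip{G^*}{r}=0$. The last two terms are $o_P(n^{-1/2})$ by the Cauchy--Schwarz inequality. Apply the empirical process condition and average over $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:size}]
For generic $m_0$, the limit inferior in Definition~\ref{d:adequate} is zero for every $M$. Choose increasing $n_j$ such that the probability there, with $M=j$ and $n=n_j$, is at most $1/j$. By tightness, $P_f(\norm{\hat g-g_0}>jn_j^{-\rho})\to0$. Hence $P_f(|D_{n_j}|\le jn_j^{-\kappa})\to0$. Since $\kappa\le1/2$, Proposition~\ref{p:drift} gives $|U_{n_j}|/\hat\sigma\to\infty$ in probability.
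\end{proof}

We also check Assumption~\ref{a:routine} for the oracle version, under Assumption~\ref{a:design} with $\nu>0$. Let $\tilde m_k=m^*$ and $\hat G_k=G^*\ne0$, and let the errors $\hat g_k-g_0$ be uniformly bounded and $o_P(1)$ in norm. The first quantity in the assumption is zero, and $\hat\alpha_k=o_P(1)$. The function in the second is $(g_0-\hat g_k-\hat\alpha_kG^*)(\zeta+r)$. By dominated convergence, $P\{(g_0-\hat g_k)^2(\zeta+r)^2\}=o_P(1)$. Bayes' formula gives
\[
|G^*|\le \E|\Delta|\,\exp\{(2|L_0|+3)/\nu^2\},
\]
so $G^*(\zeta+r)$ is square integrable. Chebyshev's inequality, applied conditionally on the other folds, gives the second condition. The same moment bounds give $\hat\sigma=O_P(1)$.

\subsection{A representation of the drift}

Let $\hat f$ be obtained from $\hat g$ by integrating out $L_0$. It is a statistic, and $\norm{\hat f-f}\le\norm{\hat g-g_0}$. For $f\in\BB$, define the compact, convex and symmetric set
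\[
\C_f=\{\varphi\circ f+v:\ \varphi:[-1,1]\to[-1,1]\text{ is 1-Lipschitz},\ v\in\VV,\ \norm v\le1\}.
\]

\begin{lemma}\label{l:rep}
There is a constant $c_0\ge1$, depending only on $\nu$, such that $D_n=\ip{m_0}{e_n}$ for a random element $e_n\in\HH$ that does not depend on $m_0$ and satisfies
\[
f-\hat f-e_n\in c_0\norm{\hat g-g_0}\,\C_f .
\]
\end{lemma}

\begin{proof}
For the ordinary drift, $D_n=\ip{\Delta}{e'}$ with $e'=f-\hat f$. For the residual drift, hold $\hat g$ fixed and write $\chi(g_0)=\E(g_0-\hat g\mid g_0)$. Conditional expectation is self-adjoint and $\Delta$ is a function of $X$. Hence $D_n=\ip{\Delta}{e'}$ with
\[
e'=\E\{g_0-\hat g-\chi(g_0)\mid X\}=f-\hat f-\varphi\circ f,\qquad
\varphi(t)=\int\chi(x)\phi_\nu(x-t)\,dx,
\]
where $\phi_\nu$ is the density of $L_0$. The density of $g_0(L)$ at $x$ is at least $\phi_\nu(|x|+1)$, and $\norm{\chi(g_0)}\le\norm{\hat g-g_0}$. For $|t|\le1$, the Cauchy--Schwarz inequality gives
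\[
|\varphi(t)|+|\varphi'(t)|\le\norm{\hat g-g_0}
\left[\int\frac{\{\phi_\nu(x-t)+|\phi_\nu'(x-t)|\}^2}{\phi_\nu(|x|+1)}\,dx\right]^{1/2}\le c_0\norm{\hat g-g_0}.
\]
In both cases $\norm{e'}\le\norm{\hat g-g_0}$. With $\Pi_\VV$ the projection on $\VV$, take $e_n=e'-\Pi_\VV e'$.
\end{proof}

We use three properties of $\C_f$. First, every element of $\C_f$ is within $\norm{f-f_0}$ of $\C_{f_0}$. Second, $\log N(\eta,\C_f)\le C/\eta$ for $\eta\le1$, since bounded Lipschitz functions on an interval have entropy $O(1/\eta)$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For the third, fix $f_0\in\BB$ and put $\omega(u)=\sup_{h\in\C_{f_0}}|\ip uh|$. For a random unit vector $u$, put $\lambda(u)=\sup_{\norm h\le1}\E\ip uh^2$. Writing $\varphi(f_0)=\varphi(-1)+\int_{-1}^1\varphi'(x)1\{f_0>x\}dx$, we obtain
\begin{equation}\label{omega}
\E\,\omega(u)\le\E|\ip u1|+\int_{-1}^1\E|\ip{u}{1\{f_0>x\}}|\,dx+\E\norm{\Pi_\VV u}\le C\lambda(u)^{1/2}.
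\end{equation}
Finally, suppose that $f=f_0+au$ with $\norm u=1$ and $a>0$, and that $\norm{\hat g-g_0}\le\delta$. Lemma~\ref{l:rep} and the first property give
\begin{equation}\label{key}
\ip{u}{e_n}\ge a(1-c_0\delta)-\ip{u}{\hat f-f_0}-c_0\delta\,\omega(u).
\end{equation}

\subsection{A uniform boundedness lemma}

For an integer $M\geq1$, let $S_M$ be the set of $f\in\BB$ such that, for all $n\ge M$ and all unit vectors $u\in\HH$,
\begin{equation}\label{SM}
P_f\bigl(\norm{\hat g-g_0}\le Mn^{-\rho},\ |\ip{u}{e_n}|\le Mn^{-\kappa}\bigr)\ge1/M .
\end{equation}

\begin{lemma}\label{l:ub}
If the learner is $(\rho,\kappa)$-adequate at $f$, then $f\in S_M$ for some $M$.
\end{lemma}

\begin{proof}
Let $E_{n,j}(m)=\{\norm{\hat g-g_0}\le jn^{-\rho},\ |\ip{m}{e_n}|\le jn^{-\kappa}\}$. The set of $m$ with $P_f\{E_{n,j}(m)\}\ge1/j$ for all $n\ge j$ is closed, by the reverse Fatou lemma. The union of these sets over $j$ is non-meagre. Hence one of them contains a closed ball, with centre $\bar m$ and radius $b>0$, say.

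Fix $n\ge j$ and a unit vector $u$. The $2j$ events $E_{n,j}\{\bar m+ibu/(2j)\}$, $i=1,\dots,2j$, have probabilities summing to at least 2. By Bonferroni's inequality, two of them have an intersection of probability at least $1/(2j^2)$. On this intersection, $|\ip{u}{e_n}|\le(4j^2/b)n^{-\kappa}$. Take $M\ge\max(2j^2,4j^2/b)$.
\end{proof}

\section{Proof of Theorem~\ref{t:if}}

Put $\pi_n(g)=P_g(U_n>0)-1/2$, where $P_g$ is the law of the full sample when $g_0=g$. By Pinsker's inequality, $\pi_n$ is continuous on $L_2(Q)$. For $h\ne0$ and integers $j,N\geq1$, let $F_{h,j,N}$ be the closed set of $g$ such that, for all $n\ge N$,
\[
|\pi_n(g)|\le1/j,\qquad |\pi_n(g+chn^{-1/2})|\ge2/j\quad\text{for all }c\in[1,2].
\]

\subsubsection*{Step 1}
Suppose that \eqref{adv} holds at $g$ with $\ip rh\ne0$. Then $\pi_n(g)\to0$. If $c_n\to c\in[1,2]$, the log likelihood ratio of $g+c_nhn^{-1/2}$ to $g$ is
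\[
cn^{-1/2}\sum_i\xi_ih(L_i)-c^2\norm h^2/2+o_P(1).
\]
By Le Cam's third lemma, $U_n$ converges under these alternatives to $N(c\ip rh,1+\norm r^2)$. By compactness of $[1,2]$, $\inf_c|\pi_n(g+chn^{-1/2})|$ is eventually bounded away from zero. So $g\in F_{h,j,N}$ for some $j$ and $N$.

\subsubsection*{Step 2}
The set $F_{h,j,N}$ cannot contain both $g$ and $g+th$ with $0<t\le N^{-1/2}$. Indeed, $n=\lceil t^{-2}\rceil$ satisfies $n\ge N$ and $t\sqrt n\in[1,2]$. Then $|\pi_n(g+th)|$ would be both at least $2/j$ and at most $1/j$. Hence each line with direction $h$ meets the Borel set $\bigcup_{j,N}F_{h,j,N}$ in at most countably many points. Part (ii) follows on taking $h=h_i$ and conditioning on all coefficients but $T_i$.

For (i), let $h=g_1-g_2$ with distinct $g_1,g_2\in\mathcal G$. A relatively open subset of $\mathcal G$ that contains $g$ also contains $(1-t)g+tg_1$ and $(1-t)g+tg_2$ for small $t$. These differ by $th$, so $F_{h,j,N}\cap\mathcal G$ is nowhere dense in $\mathcal G$. Now let $g_1$ and $g_2$ range over a countable dense subset of $\mathcal G$. \qed

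\section{Proof of Theorem~\ref{t:sieve}}

For a finite set $J$, the series estimator is $\hat g=L_0+\hat f$, where
\[
\hat f=\sum_{j\in J}\Bigl\{\frac1n\sum_{i=1}^n(A_i-L_{0i})b_j(X_i)\Bigr\}b_j .
\]
Since $\E\{(A-L_0)^2\mid X\}\le2$, we have, for every $h\in\HH$,
\begin{equation}\label{series}
\E\hat f=\Pi_Jf,\qquad \E\norm{\hat f-\Pi_Jf}^2\le2|J|/n,\qquad \mathrm{var}\ip{h}{\hat f}\le2\norm h^2/n .
\end{equation}
Each drift equals $\ip{h}{f-\hat f}$ for a fixed $h$, namely $\Delta$ or $\E(r\mid X)$. So (iii) implies (i). By Baire's theorem, (i) implies (ii). It remains to derive (iii) from (ii). Define $S_M$ with $\kappa=1/2$, and put $\delta=Mn^{-\rho}$.

\subsubsection*{Step 1}
We show that $S_M$ cannot spread in many directions at the scale $n^{-1/2}$. Let $n\ge M$ be so large that $c_0\delta\le1/3$, and fix $f_0\in\BB$. Let $f=f_0+au$ be random, with finitely many values in $S_M$, where $\norm u=1$ and $3M\le a\sqrt n\le5M$. We claim that
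\begin{equation}\label{flat}
\lambda(u)\ge1/k_n,\qquad k_n=Cn^{1-2\rho}.
\end{equation}

Define the statistic $v=(\hat f-f_0)1\{\norm{\hat f-f_0}\le6\delta\}$. For each value of $f$, we have $\norm{\hat f-f_0}\le6\delta$ on the event in \eqref{SM}. By \eqref{key}, that event implies
\[
|\ip uv|+c_0\delta\,\omega(u)\ge Mn^{-1/2}.
\]
This inequality therefore has $P_f$-probability at least $1/M$. Since $\mathrm{KL}(P_f,P_{f_0})\le25M^2/2$, \eqref{kl} shows that its $P_{f_0}$-probability is at least $\beta=\exp\{-M(25M^2/2+\log2)\}$.

Now draw the data from $P_{f_0}$, independently of $u$. By \eqref{omega}, the left side of the inequality has mean at most $C\delta\lambda(u)^{1/2}$. Markov's inequality gives $\beta Mn^{-1/2}\le C\delta\lambda(u)^{1/2}$, which is \eqref{flat}.

\subsubsection*{Step 2}
By (ii) and Lemma~\ref{l:ub}, some $S_M$ is dense in a non-empty relatively open subset of $\F$. By Assumption~\ref{a:class}, its closure contains $f_0+t\F$ for some $t>0$. Here $f_0\in\BB$ because $0\in\F$. Put
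\[
\epsilon=\frac{4M}{t\sqrt n},\qquad \mathcal U=\{u:\norm u=1,\ \epsilon u\in\F\},\qquad u_j=\ip{u}{b_j}.
\]
If $\mathcal U$ is empty, solidity implies that all elements of $\F$ have norm below $\epsilon$, and we take $J_n=\emptyset$.

Otherwise, let $\mu$ be a finitely supported probability on $\mathcal U$. Draw $u$ from $\mu$ and multiply its coordinates by independent random signs. The result $u'$ lies in $\mathcal U$ and has a diagonal second-moment operator. Hence $\lambda(u')=\max_j\E_\mu u_j^2$.

The point $f_0+t\epsilon u'$ ranges over a compact subset of the closure of $S_M$, at distance $4M/\sqrt n$ from $f_0$. It can thus be approximated, uniformly and arbitrarily well, by a random element with finitely many values in $S_M$. Since $\lambda$ is continuous under uniform approximation, \eqref{flat} yields $\max_j\E_\mu u_j^2\ge1/k_n$.

\subsubsection*{Step 3}
Let $\mathcal W=\{w:w_j\ge0,\ \sum_jw_j\le1\}$, which is convex and compact in the product topology. The map $(w,\mu)\mapsto\sum_jw_j\E_\mu u_j^2$ is affine in each argument. It is continuous in $w$, because $\sum_j\E_\mu u_j^2=1$. By the minimax theorem (Fan, 1953), we may exchange the maximum over $w$ and the infimum over $\mu$. So there is a $w\in\mathcal W$ with
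\[
\sum_jw_ju_j^2\ge1/k_n\qquad\text{for all }u\in\mathcal U .
\]
Let $J_n=\{j:w_j\ge1/k_n\}$. Then $|J_n|\le k_n$, and no element of $\mathcal U$ vanishes on all of $J_n$.

Suppose that some $f\in\F$ had $\norm{f-\Pi_{J_n}f}\ge\epsilon$. By solidity, the unit vector in the direction of $f-\Pi_{J_n}f$ would belong to $\mathcal U$ and vanish on $J_n$. This contradiction proves (iii). \qed

\section{Proof of Theorem~\ref{t:rate}}

If the drift is small in every direction, a suitable average of independent fits recovers $f$ far more accurately than one fit does. Fano's inequality limits the number of functions for which this can happen. Averaging in this way is Maurey's empirical method (Pisier, 1981). The idea of repeating a randomised summary to obtain a lower bound appears in Babai and Kimmel (1997).

By Lemma~\ref{l:ub}, it suffices to treat one set $S_M$. Put $\delta=Mn^{-\rho}$ and $\epsilon=Mn^{-\kappa}$, so that $n^{-1/2}\le\epsilon\le\delta$. Choose $n_0\ge M$ such that $26c_0\delta\le1$ for $n\ge n_0$, and consider such an $n$.

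\subsubsection*{Step 1}
Fix $f\in S_M$. Consider the weights $w$, functions of the data, that satisfy
\[
0\le w\le M\,1\{\norm{\hat g-g_0}\le\delta\},\qquad \E_fw=1 .
\]
The vectors $\E_f(we_n)$ form a convex set. For each unit vector $u$, the normalised indicator of the event in \eqref{SM} is such a weight, and it gives $\ip{u}{\E_f(we_n)}\le\epsilon$. No hyperplane therefore separates this set from the origin by more than $\epsilon$, so its distance from the origin is at most $\epsilon$.

Choose $w_f$ with $\norm{\E_f(w_fe_n)}\le2\epsilon$, and put $\bar f=\E_f(w_f\hat f)$. By Lemma~\ref{l:rep} and the convexity and compactness of $\C_f$,
\begin{equation}\label{mean}
\norm{f-\bar f-h_f}\le2\epsilon\qquad\text{for some }h_f\in c_0\delta\,\C_f .
\end{equation}

\subsubsection*{Step 2}
Let $k=\lceil\delta^2/\epsilon^2\rceil$ and $R=4Mk$. Run the learner on independent samples of size $n$ from $P_f$, obtaining $\hat f_1,\hat f_2,\dots$. For the purpose of the analysis only, accept each run with probability $w_f/M$.

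The accepted fits are independent, have mean $\bar f$, and lie within $\delta$ of $f$. The average of the first $k$ has mean squared distance at most $\delta^2/k\le\epsilon^2$ from $\bar f$. The expected number of runs needed to obtain them is $Mk$. Two applications of Markov's inequality show that, with probability at least $1/2$, some $k$ of $\hat f_1,\dots,\hat f_R$ have an average within $2\epsilon$ of $\bar f$.

\subsubsection*{Step 3}
Fix $f_0\in\BB$. Let $T\subset S_M$ be a finite, $13\epsilon$-separated set within distance $26\epsilon$ of $f_0$. Let $\mathcal N$ be an $\epsilon$-net of $c_0\delta\,\C_{f_0}$ with $\log|\mathcal N|\le C\delta/\epsilon\le CR$. For $f\in T$, the function $h_f$ lies within $26c_0\delta\epsilon\le\epsilon$ of $c_0\delta\,\C_{f_0}$, and hence within $2\epsilon$ of $\mathcal N$.

Given $R$ fits, form all sums of an average of $k$ of them and an element of $\mathcal N$. List the elements of $T$ that lie within $6\epsilon$ of such a sum. Each sum contributes at most one element, so the list has size at most $2^R|\mathcal N|\le e^{CR}$.

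Let $f$ be uniform on $T$. If the $R$ samples are drawn from $P_f$, the list contains $f$ with probability at least $1/2$, by \eqref{mean} and Step 2. If they are drawn from $P_{f_0}$ independently of $f$, this probability is at most $e^{CR}/|T|$. The divergence between the two joint laws is at most $Rn(26\epsilon)^2/2$. By \eqref{kl}, and because $n\epsilon^2\ge1$,
\begin{equation}\label{local}
\log|T|\le CR+676Rn\epsilon^2+2\log2\le Cn\delta^2\le Cn^{1-2\rho}.
\end{equation}

\subsubsection*{Step 4}
Put $p'=(1-2\rho)/\kappa>0$ and $\eta_i=13M(2^in_0)^{-\kappa}$, so that $\eta_{i-1}\le2\eta_i$. Apply \eqref{local} with $n=2^in_0$, and take a maximal separated set. The part of $S_M$ in any ball of radius $\eta_{i-1}$ centred in $\BB$ is then covered by $\exp(C\eta_i^{-p'})$ balls of radius $\eta_i$ centred in $S_M$.

By induction, the part $S$ of $S_M$ in any ball of radius $\eta_0$ centred in $\BB$ satisfies
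\[
\log N(\eta_i,S)\le C\sum_{j\le i}\eta_j^{-p'}\le C\eta_i^{-p'} .
\]
Countably many such balls cover $\BB$, which proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{c:rate}]
Suppose that one of the sets $S$ were dense in a non-empty relatively open subset of $\F$. Its closure would contain some $f_0+t\F$. This would give $\log N(\epsilon,\F)=O(\epsilon^{-p'})$ with $p'<p$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{t:smooth}}

Fix $M,B\ge1$ and put $\delta=Mn^{-\rho}$. Choose $\ell$ with $Bn^{1-2\rho}\le2^\ell<2Bn^{1-2\rho}$. Write $u=u_\ell$, $a=c2^{-\ell s/d}$ and $f_0=f-au\in\BB$. The bound on $\rho$ gives $a\le\delta$, and $\gamma<1/2$ gives $na^2\to\infty$.

\subsubsection*{Step 1}
Condition on the signs outside level $\ell$, so that $f_0$ is fixed. Consider the event
\[
E=\{\norm{\hat f-f_0}\le2\delta,\ \ip{u}{\hat f-f_0}\ge a/4\}.
\]
If the data were drawn from $P_{f_0}$ independently of $u$, Hoeffding's inequality would bound its probability by $\exp\{-2^\ell a^2/(128\delta^2)\}$. The divergence of the true joint law of $u$ and the data from this product law is $na^2/2$. By \eqref{kl},
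\[
\Pr(E)\le\frac{128\delta^2(na^2/2+\log2)}{2^\ell a^2}\le\frac{64M^2}{B}+o(1).
\]
Moreover $\lambda(u)=2^{-\ell}$, so \eqref{omega} gives $\delta\,\omega(u)=O_P(n^{-1/2})=o_P(a)$. Both bounds are uniform in the other signs. It follows from \eqref{key} that
\[
\Pr\bigl(\ip{u}{e_n}<a/2\bigr)\le\Pr\bigl(\norm{\hat g-g_0}>\delta\bigr)+64M^2/B+o(1).
\]

\subsubsection*{Step 2}
The variable $\tau_\ell$ is independent of the signs, the other $\tau_{\ell'}$ and $e_n$ jointly. Given these, $D_n=\ip{m_0}{e_n}$ is an affine function of $\tau_\ell$ with slope $2^{-\ell s'/d}\ip{u}{e_n}$. When $\ip{u}{e_n}\ge a/2$, the slope is at least $(c/2)(2B)^{-(s+s')/d}n^{-\gamma}$. Hence
\[
\limsup_n\Pr\bigl(|D_n|\le xn^{-\gamma}\bigr)\le\sup_n\Pr\bigl(\norm{\hat g-g_0}>Mn^{-\rho}\bigr)+\frac{64M^2}{B}+\frac{4x}{c}(2B)^{(s+s')/d}.
\]
Let $x\downarrow0$, then $B\to\infty$, and then $M\to\infty$. The first term tends to zero by the assumed rate and dominated convergence over $f$. This proves the first claim.

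Since $\gamma<1/2$, it follows that $\sqrt n|D_n|\to\infty$ in probability. The claim about the test now follows from Proposition~\ref{p:drift} and dominated convergence. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

L. Babai and P. Kimmel (1997). Randomized simultaneous messages: solution of a problem of Yao in communication complexity. \emph{IEEE Conference on Computational Complexity}.

S. Balakrishnan, E. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

D. Benkeser, M. Carone, M. van der Laan and P. Gilbert (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika}, 104.

P. Bickel and Y. Ritov (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics}, 31.

M. Bonvini, E. Kennedy, O. Dukes and S. Balakrishnan (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

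V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.

A. Derumigny and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics}, 51.

O. Dukes, S. Vansteelandt and D. Whitney (2024). On doubly robust inference for double machine learning in semiparametric regression. \emph{Journal of Machine Learning Research}, 25. arXiv:2107.06124.

K. Fan (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39.

Y. Gu (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Y. Gu, Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

J. Jin and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

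G. Kerkyacharian and D. Picard (2002). Minimax or maxisets? \emph{Bernoulli}, 8.

L. Le Cam (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics}, 1.

S. McGrath and R. Mukherjee (2022). Nuisance function tuning and sample splitting for optimal doubly robust estimation. arXiv:2212.14857.

W. Newey and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

G. Pisier (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.

J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2.

L. van der Laan, A. Luedtke and M. Carone (2024). Doubly robust inference via calibration. arXiv:2411.02771.

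M. van der Laan (2014). Targeted estimation of nuisance parameters to obtain valid statistical inference. \emph{International Journal of Biostatistics}, 10.

A. van der Vaart (1997). Superefficiency. In \emph{Festschrift for Lucien Le Cam}. Springer.

A. van der Vaart and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

V. Vovk (2009). Superefficiency from the vantage point of computability. \emph{Statistical Science}, 24.

Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27.
\endgroup

\end{document}
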